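# Semiparametric minimax constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mean of a response that is missing at random and the expected conditional covariance, when the two main functional parameters have unequal smoothness and the rate is slower than $n^{-1/2}$. The known lower bound on the rate compares two mixtures of product measures. We find the exact limit of the largest affinity between such mixtures, and with it the exact local minimax length of a confidence interval with equal tails. The limit depends on a product of two Cramér–Rao bounds, each computed as if the smoother parameters were known and the rougher ones unknown. It follows that the usual quadratic estimators are inefficient. It also follows that the bound depends on the smoothness of the treatment effect function, which enters neither the functional nor the rate. The rule has one exception, caused by curvature of the model, and we locate its boundary.

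**Keywords and phrases:** Information bound, nonlinear functional, Hellinger affinity, mixtures, U-statistic, missing data.

## 1. Introduction

Consider $n$ independent observations from a density $p$ that is indexed by several functions of a covariate in $\mathcal Z=[0,1]^d$, and a functional $\chi(p)=\int abg$ of three of these functions. The mean of a response that is missing at random has this form, as does the difficult part of an expected conditional covariance. If $a$ and $b$ are Hölder of orders $\alpha$ and $\beta$, with $s=\alpha+\beta<d/2$, and $g$ is smooth enough, then the minimax rate is

$$\varepsilon_n=n^{-r},\qquad r=\frac{2s}{2s+d}.$$

The upper bound is in [10]. The lower bound is due to Robins, Tchetgen Tchetgen, Li and van der Vaart [13]. Extending [1], they constructed two mixtures of product measures that are separated in $\chi$ and whose affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$ stays away from zero.

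A rate does not tell us which features of a model carry information. In the root-$n$ case this is the task of the information bound. To obtain its counterpart we ask how large the affinity of two such mixtures can be, and on what it depends. The question takes a concrete form in the covariance model. That model has a further parameter, the treatment effect function $c$, which does not occur in $\chi$ and is described in [13] and [14] as apparently irrelevant. Is it?

We show that the largest affinity converges, and we determine explicitly how the limit depends on the distribution and on the model. The parameters must be ranked by smoothness, and the rank of $c$ matters. Across an explicit curve in the $(\alpha,\beta)$-plane this rank drops, because perturbations of $a$ can then imitate perturbations of $c$ that the model forbids.

Sharp results for a quadratic functional of one signal in white noise are known for quadratic estimators [5] and for testing [6]. We use the duality between kernels and least favorable pairs from the theory of linear functionals [3]. The form of our constant resembles Zador's formula in quantization [15]. For the semiparametric problems, [10] compares the variances of some rate-optimal estimators when $g$ is known, [12] proves asymptotic normality of quadratic estimators, and [9] finds the adaptive rates. The smoothness of $c$ is known to affect the rate for estimating $c$ itself [8]. We know of no earlier lower bound for these functionals, in the present regime, that holds for all procedures and has a sharp constant.

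Section 2 states the result, and Sections 3 and 4 evaluate it in the two models. Section 5 contains the proof, apart from an approximation lemma that is proved in the appendix.

### 1.1. Notation

For $\sigma>0$ let $\underline\sigma$ be the largest integer strictly below $\sigma$. Let $[u]_\sigma$ be the smallest common Hölder constant, of exponent $\sigma-\underline\sigma$, of the partial derivatives of $u$ of order $\underline\sigma$. We write $o^*(x_n)$ for a quantity that is $O(n^{-\epsilon}x_n)$ for some $\epsilon>0$. With $h=n^{-2/(2s+d)}$ we have

$$\varepsilon_n=h^s,\qquad n^2h^d\varepsilon_n^2=1,\qquad h=o^*(n^{-1/d}),\qquad n^{-1/2}=o^*(\varepsilon_n).$$

A kernel and its integral operator share a symbol, and $\|K\|_2$ is the $L_2$-norm of the kernel. The symbols $\mathbb P_n$ and $\mathbb U_n$ denote averages over the observations and over ordered pairs of distinct observations.

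## 2. Main result

An observation $X=(W,Z)$ has density $p(w,z)=g(z)\pi_{\theta(z)}(w)$, in one of the following two models from [13]. In both, $A$ and $Y$ are binary.

- *Missing data:* $W=(YA,A)$, $\theta=(a,b)$ and $\pi_\theta=(a-1)^{1-A}\big(b^Y(1-b)^{1-Y}\big)^A$.
- *Covariance:* $W=(Y,A)$, $\theta=(a,b,c)$ and $\pi_\theta=a^A(1-a)^{1-A}\mu_A^Y(1-\mu_A)^{1-Y}$, where $\mu_A=b+c(A-a)$.

The model $\mathcal P$ consists of the probability densities with

$$[a]_\alpha\le L_a,\qquad [b]_\beta\le L_b,\qquad [c]_\kappa\le L_c,\qquad [g]_\gamma\le L_g .$$

We assume that $\alpha\ne\beta$ are positive and not integers, that $s<d/2$ and $\gamma\ge s$, and that $\kappa\in[0,s)$ differs from $\alpha$ and $\beta$. The value $\kappa=0$ means that $c$ is unrestricted. We also write $s_a,s_b,s_c$ for $\alpha,\beta,\kappa$, and set $L=L_aL_b$.

Fix a positive density $p_0$ whose parameters $\theta_0,g_0$ are $C^\infty$ and satisfy the constraints strictly. The results are local, for

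$$\mathcal P_n=\{p\in\mathcal P:\|p-p_0\|_\infty\le 1/\log n\}.$$

Rank the coordinates of $\theta$ from the roughest to the smoothest, with one exception. If

$$\alpha<\beta<\kappa\quad\text{and}\quad 2d(\beta-\alpha)>\alpha(2s+d),\tag{2.1}$$

then rank $c$ between $a$ and $b$. When $\alpha<\beta<\kappa$, we exclude equality in the second condition.

Let $\dot\ell_i=\partial_i\log\pi_\theta$, and give functions of $w$ the inner product of $L_2(\pi_\theta)$. For $j\in\{a,b\}$ consider the scores $\dot\ell_i$ with $i$ ranked at or below $j$. Let $\psi_j$ be the element of their span with $\langle\psi_j,\dot\ell_i\rangle=1_{i=j}$ for these $i$. Then $D_j=\|\psi_j\|^2$ is the Cramér–Rao bound for the coordinate $j$ when the higher ranked coordinates are known. By construction $\psi_a\perp\psi_b$. With all quantities evaluated at $p_0$, set

$$D=D_aD_b,\qquad J=\int D^{s/(s+d)}g^{d/(s+d)}\,dz .$$

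We also need a constant that depends only on $(\alpha,\beta,d)$. For a function $K$ on the unit torus let $\mathcal E(K)$ be the supremum of $|\int u\,(v-K*v)|$ over periodic $u,v$ with zero integrals and $[u]_\alpha,[v]_\beta\le1$. Put

$$e_N=\inf\{\mathcal E(K):\|K\|_2^2\le N\},\qquad \Lambda=\lim_{N\to\infty}N^{s/d}e_N .$$

We shall prove that the limit exists in $(0,\infty)$. Finally, define

$$\Gamma=r^{-r}\Big(\frac{\Lambda L}{1-r}\Big)^{1-r}J^{1-r/2}.\tag{2.2}$$

**Theorem 2.1.** *Fix $t>0$ and let $\Delta_n=\Gamma\,(t/n)^r$.*

*(i) Let $P_n$ and $Q_n$ range over the mixtures of the measures $P^n$ with $p\in\mathcal P_n$ and, respectively, $\chi(p)\le\chi(p_0)-\Delta_n$ and $\chi(p)\ge\chi(p_0)+\Delta_n$. Then*

$$\sup\rho(P_n,Q_n)\to e^{-t^2/2}.$$

*(ii) With the infimum taken over all estimators,*

$$\inf_{T_n}\sup_{p\in\mathcal P_n}\max_\pm \mathrm P_p\big(\pm(T_n-\chi(p))\ge\Delta_n\big)\to\Phi(-t).$$

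*(iii) Every limit point of $\varepsilon_n^{-2}\inf_{T_n}\sup_{p\in\mathcal P_n}\mathrm E_p(T_n-\chi(p))^2$ lies between $4/5$ and $1$ times $r^r(1-r)^{1-r}\Gamma^2$.*

*The same statements hold if $g$ is known to equal $g_0$.*

The criterion in (ii) is that of Huber [7]. It identifies $2\Delta_n$ as the minimal length of a fixed-length confidence interval with both tail errors $\Phi(-t)$. The estimators that approach the bounds do not depend on $p_0$.

We do not have a closed form for $\Lambda$, and for squared error we do not remove the factor $4/5$. The constant $\Lambda$ cancels in all comparisons below.

The quadratic estimators of [10, 11, 12] use residuals $\phi_a,\phi_b$ that generally differ from $\psi_a,\psi_b$. They are $1-Aa$ and $A(Y-b)$ in the missing data model, and $A-a$ and $Y-b$ in the covariance model. Let $\Gamma^*$ be (2.2) with $D$ replaced by

$$D^*=\|\phi_a\|^2\|\phi_b\|^2+\langle\phi_a,\phi_b\rangle^2.$$

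The next result bounds the risk of such estimators when they are given $p_0$ as their initial estimator.

**Proposition 2.2.** *Let $T_n=\mathbb P_nf_n+\mathbb U_n\big(\phi_a(X_1)K_n(Z_1,Z_2)\phi_b(X_2)\big)$, with the residuals evaluated at $p_0$, where $f_n$ and $K_n$ are nonrandom and square integrable and $K_n$ is symmetric. Then*

$$\liminf\varepsilon_n^{-2}\sup_{p\in\mathcal P_n}\mathrm E_p(T_n-\chi(p))^2\ge r^r(1-r)^{1-r}(\Gamma^*)^2.$$

If $D^*/D$ is constant, their maximal risk therefore exceeds the minimax risk asymptotically by at least the factor $(D^*/D)^r$.

## 3. The mean response with missing data

In this model $Y$ is observed when $A=1$ and is independent of $A$ given $Z$. The response probability is $1/a$, the regression of $Y$ on $Z$ is $b$, and $Z$ has density $ag$. Thus $\chi(p)=\mathrm EY$.

**Theorem 3.1.** *In the missing data model, $D=(a-1)b(1-b)$ and $D^*=aD$.*

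*Proof.* The scores $(1-A)/(a-1)$ and $A(Y-b)/(b(1-b))$ are orthogonal. Hence in either ranking $\psi_a=1-A$ and $\psi_b=A(Y-b)$, with square norms $a-1$ and $b(1-b)$. Furthermore $\phi_b=\psi_b$ is orthogonal to $\phi_a$, and $\|\phi_a\|^2=(a-1)+(a-1)^2$. □

At the finest scale an efficient estimator pairs respondents only with nonrespondents. The usual residual $1-Aa$ also pairs respondents with each other. Because the density $g$ of the respondents is smooth, these pairs add only noise. At a constant response probability $1/a$ they inflate the risk by at least the factor $a^r$, which is unbounded as $1/a\to0$.

## 4. The expected conditional covariance

Here $a$ and $b$ are the regressions of $A$ and $Y$ on $Z$, the density of $Z$ is $g$, and $c=\mu_1-\mu_0$ is the treatment effect function. We have $\mathrm E\operatorname{cov}(Y,A\mid Z)=\mathrm EYA-\chi(p)$, and a sample mean estimates the first term with error $o_P(\varepsilon_n)$.

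Set $\sigma_A^2=a(1-a)$ and $v_i=\mu_i(1-\mu_i)$. Denote the arithmetic and harmonic means of the two outcome variances by

$$\bar v=av_1+(1-a)v_0,\qquad \underline v=\Big(\frac a{v_1}+\frac{1-a}{v_0}\Big)^{-1}.$$

**Theorem 4.1.** *In the covariance model, $D^*=\sigma_A^2(\bar v+2c^2\sigma_A^2)$ and*

$$D=\begin{cases}\sigma_A^2\,\bar v,&\text{if }\kappa<\alpha\wedge\beta,\\[4pt] \sigma_A^2\,\underline v\,\dfrac{\bar v+c^2\sigma_A^2}{\underline v+c^2\sigma_A^2},&\text{if }\alpha<\kappa<\beta\text{ or (2.1) holds},\\[8pt] \sigma_A^2\,\underline v,&\text{otherwise.}\end{cases}$$

*Proof.* The scores are

$$\dot\ell_b=\frac{Y-\mu_A}{v_A},\qquad \dot\ell_c=(A-a)\dot\ell_b,\qquad \dot\ell_a=\frac{A-a}{\sigma_A^2}-c\,\dot\ell_b .$$

We have $\|\dot\ell_b\|^2=1/\underline v$ and $\|\dot\ell_a\|^2=1/\sigma_A^2+c^2/\underline v$. Also $b(1-b)=\bar v+c^2\sigma_A^2$ and $\langle\phi_a,\phi_b\rangle=c\sigma_A^2$. Taking inner products with the scores verifies the following table.

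| Ranking, lowest first | $\psi_a$ | $\psi_b$ |
|---|---|---|
| $c,b,a$ | $A-a$ | $Y-\mu_A$ |
| $c,a,b$ | $A-a-c\sigma_A^2(Y-b)/(b(1-b))$ | $Y-b$ |
| $b,c,a$ or $b,a,c$ | $A-a$ | $\underline v\,\dot\ell_b$ |
| $a,c,b$ | $\dot\ell_a/\Vert\dot\ell_a\Vert^2$ | $Y-b$ |
| $a,b,c$ | $\dot\ell_a/\Vert\dot\ell_a\Vert^2$ | $\underline v\,\dot\ell_b+c(A-a)$ |

It remains to multiply the square norms. □

The three values are strictly decreasing unless $v_0=v_1$, and the ratio of the first to the last is unbounded. Thus smoothness of $c$ can shorten confidence intervals by an arbitrarily large factor. The three values agree at $c=0$, which is the center of the construction in [13].

The exception (2.1) has a geometric explanation. The probability

$$\pi_{11}=\mathrm P(A=Y=1\mid Z)=ab+c\,a(1-a)\tag{4.1}$$

is quadratic in $a$. The direction in which a perturbation of $a$ moves the distribution therefore depends on the local value of $a$, which the data do not reveal to better than $n^{-\alpha/d}$. A perturbation of $a$ of size $h^\alpha$ can thus produce an apparent change in $c$ of size $n^{-\alpha/d}h^\alpha$. The second inequality in (2.1) says that this exceeds the size $h^\beta$ of the perturbations of $b$.

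For the proof of the exception we record that

$$Y-b=b(1-b)\dot\ell_b+c\sigma_A^2\dot\ell_a+c(1-\mu_0-\mu_1)\dot\ell_c,\qquad \frac{\partial_a^2\pi_\theta}{\pi_\theta}=-\frac{2c}{\sigma_A^2}\dot\ell_c .\tag{4.2}$$

The first identity uses $v_A=\bar v+(v_1-v_0)(A-a)$. The second follows from (4.1), because $\pi_\theta$ is affine in $(a,b,\pi_{11})$.

## 5. Proof of the main result

Fix an integer $q\ge 2sd/(d-2s)$, so that $q>s$ and $(hn^{1/d})^q\le h^s$. "Polynomial" will mean polynomial of degree at most $q$.

Call $u$ a *$\sigma$-bump of size $M$* if it vanishes near the boundary of $\mathcal Z$, has $[u]_\sigma\le M$, and its derivatives of order $\underline\sigma$ are bounded by $\frac12M\operatorname{dist}(x,\partial\mathcal Z)^{\sigma-\underline\sigma}$. Suppose that such bumps are transplanted to nonoverlapping cubes $C$ of sides $h_C$ and multiplied by $h_C^\sigma$. The sum again has seminorm at most $M$, because the distance between points in different cubes is at least the distance of either point to the boundary of its cube.

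The first lemma supplies the building blocks of the estimator and of the priors. It is proved in the appendix.

**Lemma 5.1.** *The limit $\Lambda$ exists in $(0,\infty)$, and the following hold for every $\eta\in(0,1)$.*

*(a) There are a bounded kernel $K$ on $\mathcal Z^2$ and a number $\mathcal E_K$ such that $K$ and its adjoint fix the polynomials, and*

$$|\langle u,(I-K)v\rangle|\le\mathcal E_K[u]_\alpha[v]_\beta,\qquad \mathcal E_K\|K\|_2^{2s/d}\le(1+\eta)\Lambda .$$

*(b) There is a random pair $(U,V)$ with mean zero, consisting of an $\alpha$-bump and a $\beta$-bump of a fixed size smaller than $1$. Both have integral zero, and each of their derivatives has a nonrandom bound. The kernel $R(x,y)=\mathrm EU(x)V(y)$ is symmetric and nonzero, and*

$$\int R(x,x)\,dx\ge(1-\eta)\,r^{-r}\Big(\frac\Lambda{1-r}\Big)^{1-r}\|R\|_2^r .$$

We use partitions with two levels. First divide $\mathcal Z$ into congruent cubes $B$, called *blocks*, with centers $z_B$ and side $\ell$, where $h\ll\ell\ll n^{-1/d}$. For a constant $\lambda_0>0$ let $\lambda=\lambda_0(D/g)^{1/(s+d)}$. Next divide $B$ into $\lceil\ell/(h\lambda(z_B))\rceil^d$ congruent *cells* $C$, with centers $z_C$ and sides $h_C=(1+o(1))h\lambda(z_C)$. Sums over cells are Riemann sums, and

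$$\int g\lambda^s=\lambda_0^sJ,\qquad\int D\lambda^{-d}=\lambda_0^{-d}J,\qquad\int \frac{g^2\lambda^{2s+d}}D=\lambda_0^{2s+d}J.\tag{5.1}$$

### 5.1. Local asymptotic normality of mixtures

For $|\vartheta|\le1$ let $p^\vartheta$ be a random element of $\mathcal P_n$ whose restrictions to the blocks are independent and have the same masses as under $p_0$. For observations $x_1,\dots,x_m$ in one block put $\bar p_\vartheta(x_1,\dots,x_m)=\mathrm E\prod_ip^\vartheta(x_i)$. Let $Q_{n,\vartheta}$ be the marginal law of a Poisson process with intensity $(n+n^{2/3})p^\vartheta$.

**Lemma 5.2.** *Assume the following.*

1. *For a constant $M$ and all $m$ we have $|\bar p_\vartheta-\bar p_0|\le M^m\varepsilon_n$, and the difference vanishes unless two of the points share a cell.*
2. *For two points in one cell, $\bar p_\vartheta/\bar p_0-1=\vartheta\zeta_n+o(\varepsilon_n)$ uniformly, where $\frac12n^2\sum_C\iint_{C\times C}\zeta_n^2\,dP_0\,dP_0\to t^2>0$.*

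*Then there are variables $\mathbb G_n$, asymptotically standard normal under $Q_{n,0}$, with*

$$\log\frac{dQ_{n,\vartheta}}{dQ_{n,0}}=\vartheta t\,\mathbb G_n-\tfrac12\vartheta^2t^2+o_P(1).$$

*Proof.* The likelihood ratio is $\prod_B(1+y_{B,\vartheta})$, where $1+y_{B,\vartheta}$ is $\bar p_\vartheta/\bar p_0$ evaluated at the points in $B$. Under $Q_{n,0}$ the $y_{B,\vartheta}$ are independent and centered. By the first assumption, for $k=2,3$, the configurations of $m\ge2$ points contribute to $\sum_B\mathrm E|y_{B,\vartheta}|^k$ at most

$$\ell^{-d}\,\frac{(M'n)^m}{m!}\,\ell^{d(m-1)}h^d\varepsilon_n^k=\varepsilon_n^{k-2}\,\frac{(M')^m}{m!}\,(n\ell^d)^{m-2},$$

for a constant $M'$. Hence the sum of the third absolute moments tends to zero. Since $n\ell^d\to0$, only $m=2$ contributes to the second moments in the limit.

The second assumption now gives $\sum_B\mathrm Ey_{B,1}^2\to t^2$ and $\sum_B\mathrm E(y_{B,\vartheta}-\vartheta y_{B,1})^2\to0$. Apply Lyapunov's theorem to $\mathbb G_n=t^{-1}\sum_By_{B,1}$ and expand the logarithm. □

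### 5.2. The priors when (2.1) fails

Take $\ell$ of the order $n^{-1/d}/\log n$. Transplant independent copies of $(U,V)$ to the cells, and multiply their components by $L_ah_C^\alpha$ and $L_bh_C^\beta$. Call the resulting functions $U_n$ and $V_n$. In the missing data model also multiply $U_n$ by $g_0(z_C)/g_0$ on $C$, so that $\int_CU_ng_0=0$. Let $R_n(z_1,z_2)=\mathrm EU_n(z_1)V_n(z_2)$.

Define vectors $\tau_a,\tau_b$, which are smooth functions of $z$, by $\psi_j/D_j=\sum_i\tau_{ji}\dot\ell_i$ at $\theta_0(z)$. Then $\tau_{jj}=1$, and $\tau_{ji}=0$ if $s_i>s_j$. Let $(\xi_1,\xi_2)$ be $(U_n\tau_a,V_n\tau_b)$ if $\alpha<\beta$, and the reversed pair otherwise. Let $p^\vartheta$ have parameters $g_0$ and

$$\theta_0+\xi_1+\vartheta\xi_2 .\tag{5.2}$$

In the covariance model we add to $c$ the nonrandom function $\tilde c_\vartheta$ that makes $\mathrm E\pi_{11}$ equal to its value at $\vartheta=0$. In both models $\bar p=\mathrm Ep^\vartheta$ is then independent of $\vartheta$, and the masses of the cells are unchanged.

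Say that a function is *of order $h^\sigma$* if its derivatives of every order $i\ge0$ are $O(h^{\sigma-i})$. Its seminorms of index below $\sigma$ then tend to zero. By (4.1), $-\tilde c_\vartheta$ is the change in $\mathrm E\pi_{11}$ caused by $\vartheta\xi_2$, divided by $\mathrm E\,a(1-a)$. This change is the expectation of a sum of monomials in $(\xi_1,\xi_2)$ that all contain $\xi_2$, and the linear ones have mean zero. Hence $\tilde c_\vartheta$ is of order $h^s$.

It follows that all perturbations have vanishing seminorms, except for the transplanted bumps in $a$ and in $b$. For these,

$$[a_0+U_n]_\alpha\le[a_0]_\alpha\vee[U_n]_\alpha+o(1),$$

and likewise for $b$. Indeed, since $\alpha$ is not an integer, the Hölder quotients of $a_0$ are $o(1)$ at distances below $\sqrt h$, while those of $U_n$ are $o(1)$ at larger distances. Thus $p^\vartheta\in\mathcal P_n$ for large $n$.

To check Lemma 5.2, let $\dot p$ be the gradient of $p$ in $\theta$ at $\theta_0$. Uniformly,

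$$p^0-\bar p=\dot p\,\xi_1+o(h^{\alpha\wedge\beta}),\qquad p^\vartheta-p^0=\vartheta\,\dot p\,\xi_2+o(h^{\alpha\vee\beta}).\tag{5.3}$$

Expand $\mathrm E\prod_i(\bar p+(p^\vartheta-\bar p))(x_i)$. Terms with at most one factor $p^\vartheta-\bar p$ do not depend on $\vartheta$. By (5.3) every other term differs from its value at $\vartheta=0$ by at most $M^mh^s$. Together with the independence of the cells this gives the first assumption. The second holds with

$$\zeta_n(x_1,x_2)=\frac{R_n(z_1,z_2)\psi_a(x_1)\psi_b(x_2)+R_n(z_2,z_1)\psi_b(x_1)\psi_a(x_2)}{D(z_C)}.\tag{5.4}$$

By $\psi_a\perp\psi_b$ and (5.1), the number $t$ in the lemma takes the value

$$t'=L\|R\|_2\,\lambda_0^{s+d/2}J^{1/2}.$$

Any $t'>0$ can be obtained by the choice of $\lambda_0$.

The functional $\chi(p^\vartheta)$ is a sum of independent contributions of size $O(\ell^d)$ from the blocks. Its variance is thus $O(\ell^d)=o(\varepsilon_n^2)$, and its mean is $\chi(p_0)+\vartheta\int g_0\,\mathrm EU_nV_n+o(\varepsilon_n)$. By (5.1) and Lemma 5.1(b), up to an error of $L_2$-norm $o(\varepsilon_n)$,

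$$\chi(p^\vartheta)=\chi(p_0)+\vartheta\Delta'\varepsilon_n,\qquad \Delta'=L\lambda_0^sJ\int R(x,x)\,dx\ge(1-\eta)\Gamma(t')^r.\tag{5.5}$$

### 5.3. The priors when (2.1) holds

Now $h^{\beta-\alpha}=o^*(n^{-\alpha/d})$. For the ranking $a,c,b$, formula (5.2) contains a perturbation $\vartheta\tau_{bc}V_n$ of $c$, which is too rough for the model. We delete it, and recover its effect from two further perturbations of $a$.

Let $N(x)=\sqrt2\cos(2\pi(jx_1+y))$, with $j$ and $y$ independent and uniform on $\{1,\dots,j_0\}$ and $[0,1]$. For an independent copy $(U',V')$ of $(U,V)$ put

$$\Xi_\pm=\big((U'\pm V')+(U'\mp V')N\big)/\sqrt2 .$$

Both fields are centered. Half the difference of their covariances is

$$\tilde R(x,x')=R(x,x')\big(1-\mathrm EN(x)N(x')\big).$$

This vanishes on the diagonal, and tends to $R$ in $L_2$ as $j_0\to\infty$.

Let $H:\mathcal Z\to[0,1]$ be smooth and vanish near the boundary, and let $H_B$ be its transplant to $B$. Set $\nu_1=\ell^\alpha/\log n$ and $\nu_2=h^\alpha/\log n$. On a cell $C\subset B$ add to $a$ the function

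$$\nu_1\epsilon_BH_B+\nu_2\Xi_C .$$

Here the $\epsilon_B$ are independent Rademacher variables. Given these signs, the $\Xi_C$ are independent transplants of $\Xi_\pm$, where the type $\pm$ has probability $(1\pm\vartheta\epsilon_B\omega_C)/2$ and

$$\omega_C=-\frac{Lh_C^s}{2\nu_1\nu_2^2}\;\frac{\sigma_A^2(1-\mu_0-\mu_1)}{b(1-b)}\bigg|_{\theta_0(z_C)} .$$

All these variables are independent of $(U_n,V_n)$. By (2.1) we have $\max_C|\omega_C|\to0$, so the probabilities are well defined.

Define $\tilde c_\vartheta$ as before, but conditionally on the signs. It does not depend on the $\omega_C$, because $\pi_\theta$ is quadratic in $a$ and $\Xi_+$ and $\Xi_-$ have equal means and variances at every point. The new perturbations have $\alpha$-seminorm $O(1/\log n)$. Thus $p^\vartheta\in\mathcal P_n$, and (5.5) remains true.

First suppose that all $\omega_C$ are replaced by zero. Conditionally on the signs, (5.3) and the argument following it apply. They give the first assumption of Lemma 5.2. They also give (5.4), except that the term

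$$\tau_{bc}R_n\,(\dot\ell_a\otimes\dot\ell_c+\dot\ell_c\otimes\dot\ell_a)\tag{5.6}$$

is missing.

To find the effect of the $\omega_C$, condition on everything except the $\Xi_C$, and let $\theta^-$ be the parameter without $\nu_2\Xi_C$. The conditional expectation of $\prod_ip^\vartheta(x_i)$ over the points in a block has the form

$$\prod_C(\bar f_C+\vartheta\epsilon_B\omega_C\nu_2^2f_C).$$

Here $\bar f_C$ is the average, and $\nu_2^2f_C$ half the difference, of the expectations for the cell $C$ under the two types. The function $f_C$ vanishes if $C$ contains at most one point. Both $\bar f_C$ and $f_C$ are bounded and Lipschitz in the values $\theta^-(z_i)$, with constants at most exponential in the number of points in $C$.

Expand the product and average over $\epsilon_B$. Changing this sign changes $\theta^-$ by $2\nu_1H_B$ in the coordinate $a$, and by $O(h^s)=o(\nu_1)$ in the coordinate $c$. The terms that are linear in the $\omega_C$ are therefore at most $M^m\max|\omega_C|\nu_1\nu_2^2=O(M^m\varepsilon_n)$. The terms of higher order are at most $M^m\max\omega_C^2\nu_2^4$, which is smaller. This proves the first assumption of Lemma 5.2.

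For two points in one cell, with $\tilde R$ transplanted to that cell,

$$f_C=\tilde R\;\partial_ap\otimes\partial_ap+O(\nu_2),$$

where the derivatives are taken at $\theta^-$ and the remainder also has Lipschitz constant $O(\nu_2)$. The contribution of $\omega_C$ to $\bar p_\vartheta$ is thus

$$\vartheta\omega_C\nu_1\nu_2^2\,H_B(z_C)\tilde R\,\big(\partial_ap\otimes\partial_a^2p+\partial_a^2p\otimes\partial_ap\big)+o(\varepsilon_n).$$

By (4.2), this adds to $\zeta_n$ the missing term (5.6), with $R$ replaced by $H_B(z_C)\tilde R$. Take $j_0$ large and $H$ close to $1$ in $L_2$. Then every subsequence has a further subsequence along which the second assumption holds, with a limit as close to $(t')^2$ as we wish.

### 5.4. The lower bounds

Except on an event of exponentially small probability, the Poisson process contains a sample of size $n$. Lower bounds on affinities and risks for the Poisson experiments therefore carry over to the original ones.

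Given $t$, take $t'>t$ and then $\eta$ so small that $\Delta'>\Gamma t^r$. By (5.5), the priors for $\vartheta=\mp1$ give probability tending to one to the two sets in (i), so we may condition them on these sets. By Lemma 5.2 and Fatou's lemma, the affinity of the mixtures is asymptotically at least $e^{-(t')^2/2}$.

By the same lemma and the Neyman–Pearson lemma, the two errors of any test between the mixtures have a sum of at least $2\Phi(-t')-o(1)$. Apply this to the test $1\{T_n\ge\chi(p_0)\}$. Letting $t'\downarrow t$ gives the lower bounds in (i) and (ii).

Lemma 5.2 also shows that the experiments converge to the observation of $N(\vartheta t',1)$, for $|\vartheta|\le1$. The minimax square risk for a bounded normal mean is at least $4/5$ times the linear minimax risk [4], which here is $1/(1+(t')^2)$. By (5.5) and Le Cam's asymptotic minimax theorem, the limit points in (iii) are at least

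$$\tfrac45(1-\eta)^2\,\Gamma^2\frac{(t')^{2r}}{1+(t')^2}.$$

Choose $(t')^2=r/(1-r)$ and let $\eta\downarrow0$. All the priors have $g=g_0$, so the bounds also hold for known $g$.

### 5.5. The estimator

Now take $\ell$ of the order $h\log n$. Set aside two subsamples of size $\lfloor n/\log n\rfloor$, and let $\mathbb P_n$ and $\mathbb U_n$ refer to the remaining observations. All estimates below are uniform over $\mathcal P_n$.

Put $\delta_\sigma=n^{-\sigma/(2\sigma+d)}\log n$. The functions $g$, $ag$, $bg$ and $p(w,\cdot)$ are subdensities of $Z$ on observable events. Estimate them from the first subsample by projection on piecewise polynomials, and take quotients. By Bernstein's inequality, with probability $1-O(1/n)$ the uniform errors of $\hat g,\hat a,\hat b,\hat c$ are

$$O(\delta_s),\qquad O(\delta_\alpha),\qquad O(\delta_\beta),\qquad O(\delta_{\alpha\wedge\beta\wedge\kappa}).$$

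If $\kappa=0$, a histogram gives $\|\hat c-c\|_\infty=o(1)$, because $p$ is uniformly close to $p_0$.

Replace each estimator by a nearly closest function that satisfies its seminorm constraint. On each block replace this in turn by its Taylor polynomial at $z_B$ (by its value at $z_B$ for $\hat c$, if $\kappa=0$). The error bounds are preserved, and the estimators now have bounded derivatives of all orders on every block.

We condition on the subsamples and ignore events of probability $O(1/n)=o(\varepsilon_n^2)$. This is harmless, because the final estimator can be truncated to $[0,1]$.

Form the cells using the estimated values of $D$ and $g$. Let $K_n$ act on each cell as the rescaled operator $K$ of Lemma 5.1(a). Let $\Pi$ be the orthogonal projection on the functions that are polynomial on every block. Let $S=A$ in the missing data model and $S=1$ in the covariance model. With hats denoting evaluation at $\hat\theta$, define

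$$T_n=\mathbb P_n\big(S\hat a\hat b+\hat b\hat\phi_a+\hat a\hat\phi_b\big)+\mathbb U_n\Psi,$$

$$\Psi(x_1,x_2)=\frac{\hat\phi_a(x_1)\Pi(z_1,z_2)\hat\phi_b(x_2)+\hat\psi_a(x_1)(K_n-\Pi)(z_1,z_2)\hat\psi_b(x_2)}{\sqrt{\hat g(z_1)\hat g(z_2)}}.$$

Without the term in $K_n-\Pi$ this is a quadratic estimator of the type in [11]. For the ranking $a,b,c$ we make one further correction, which is described in the proof below.

**Lemma 5.3.** *The estimator is conditionally asymptotically normal, with absolute bias at most $(\mathsf b+o(1))\varepsilon_n$ and standard deviation $(\mathsf s+o(1))\varepsilon_n$, where*

$$\mathsf b=\mathcal E_KL\lambda_0^sJ,\qquad \mathsf s^2=\|K\|_2^2\lambda_0^{-d}J.$$

*Proof.* **Bias.** Write $\bar\phi_j=\sum_w\hat\phi_jp/\sqrt{\hat g}$ and $\bar\psi_j=\sum_w\hat\psi_jp/\sqrt{\hat g}$. Then $\bar\phi_j=(\theta_j-\hat\theta_j)g/\sqrt{\hat g}$. The linear part of $T_n$ has mean $\chi(p)-\int(a-\hat a)(b-\hat b)g$. Hence the bias is

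$$\int(a-\hat a)(b-\hat b)\,g\Big(\frac g{\hat g}-1\Big)-\langle\bar\phi_a,(I-\Pi)\bar\phi_b\rangle+\langle\bar\psi_a,(K_n-\Pi)\bar\psi_b\rangle .\tag{5.7}$$

The first term is $O(\delta_\alpha\delta_\beta\delta_s)=o(\varepsilon_n)$, since $\alpha/(2\alpha+d)+\beta/(2\beta+d)>s/(2s+d)$.

We claim that on every block, for $j\in\{a,b\}$, both $\bar\phi_j$ and $\bar\psi_j$ have the form

$$\sqrt{g(z_B)}\,\theta_j+\text{polynomial}+o^*(\ell^{s_j}),\tag{5.8}$$

with the exception of $\bar\psi_b$ in the ranking $a,b,c$.

The operators $I-\Pi$ and $K_n-\Pi$ act blockwise and are uniformly bounded, and they and their adjoints annihilate polynomials. Moreover, $\theta_j$ is within $O(\ell^{s_j})$ of a polynomial on each block. So (5.8) turns (5.7) into

$$-\sum_Bg(z_B)\int_Ba\,(I-K_n)b+o^*(\ell^s).$$

The remainder is $o(\varepsilon_n)$. The integral over a cell is at most $\mathcal E_KLh_C^{s+d}$ in absolute value, and (5.1) then gives the bound on the bias.

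To prove (5.8), write $\bar\psi_j=gF_j(\theta,\hat\theta)/\sqrt{\hat g}$, where $F_j(\theta,\hat\theta)=\sum_w\pi_\theta\hat\psi_j$. Let $\theta^\circ$ and $g^\circ$ be the Taylor polynomials of the true parameters at $z_B$. When they replace $\theta$ and $g$, the function $\bar\psi_j$ has bounded derivatives, and so lies within $O(\ell^{q+1})$ of a polynomial. Restoring $g$ changes it by $O(\ell^s)$. Restoring $\theta$ adds

$$\frac g{\sqrt{\hat g}}\sum_i\partial_iF_j(\theta^*,\hat\theta)(\theta_i-\theta_i^\circ),$$

for a point $\theta^*$ between $\theta^\circ$ and $\theta$. Here $g/\sqrt{\hat g}=\sqrt{g(z_B)}+o^*(1)$. The coordinates ranked above $j$ are smoother than $j$ and contribute $o^*(\ell^{s_j})$. For the other coordinates $\partial_iF_j(\hat\theta,\hat\theta)=1_{i=j}$, by the definition of $\psi_j$.

By Section 3 and the table in Section 4, one of two cases applies outside the stated exception.

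- The function $F_j$ is affine in $\theta$, so that $\partial_iF_j=1_{i=j}$ identically for these coordinates.
- The coordinate $j$ ranks lowest and $\kappa>0$. Then $\partial_jF_j(\theta^*,\hat\theta)=1+o^*(1)$, and there is no other term to consider.

Both cases give (5.8). The argument for $\bar\phi_j$ is that of the first case.

**The ranking $a,b,c$.** Here $n^{-\alpha/d}=o^*(h^{\beta-\alpha})$, which implies $\beta<2\alpha$. We may therefore replace $\theta^*$ by $\theta$, at a cost of $O(\ell^{2\alpha})=o^*(\ell^\beta)$. Thus $\bar\psi_b$ has the form (5.8) plus the term

$$G\,(a-a^\circ)\,g/\sqrt{\hat g},\qquad G=\partial_aF_b(\theta,\hat\theta).\tag{5.9}$$

We remove it with an estimator of $G$ that is noisy but has small bias. Since $G=0$ at $\theta=\hat\theta$, there is a linear combination $\upsilon$ of the scores at $\hat\theta$, depending smoothly on $\hat\theta$, such that $G=\sum_w\upsilon\,\pi_\theta+O(|\theta-\hat\theta|^2)$. Consequently

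$$G=\sum_w\upsilon\,p/\hat g+O(\delta_\alpha^2).$$

Let $\check p$ be the projection estimator of $p$, from the second subsample, on piecewise polynomials over cubes of side $\ell'$ of the order $n^{-1/d+\epsilon}$. Arrange the grids so that these cubes are unions of blocks. Its bias is $O((\ell')^\alpha)$, and its uniform error is $o(1)$ by Bernstein's inequality. Put $\hat G=\sum_w\upsilon\check p/\hat g$, and replace $\hat\psi_b$ in $\Psi$ by

$$\hat\psi_b-\hat G\hat\phi_a .$$

On a block, $\hat Gg^\circ(a^\circ-\hat a)/\sqrt{\hat g}$ is within $O((\ell/\ell')^{q+1})=O(h^s)$ of a polynomial. The correction therefore replaces $G$ by $G-\hat G$ in (5.9). The contribution of this term to (5.7) is $\int(G-\hat G)\Omega$, where

$$\Omega=\big((K_n-\Pi)^*\bar\psi_a\big)(a-a^\circ)g/\sqrt{\hat g}=O(\ell^{2\alpha}).$$

The function $\Omega$ does not depend on the second subsample, so $\int\hat G\Omega$ is an average of independent variables of size $O(\ell^{2\alpha})$. By Hoeffding's inequality the contribution is

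$$O\Big(\ell^{2\alpha}\big(\delta_\alpha^2+(\ell')^\alpha+n^{-1/2}\log n\big)\Big).$$

The middle term dominates, because $2\alpha<d$. For small $\epsilon>0$ the display is therefore $o(\varepsilon_n)$. Since $\hat G\to0$ uniformly, the correction does not affect the rest of the proof.

**Variance and normality.** Let $k=h^{-d}$. The kernel $\Psi$ is $O(k)$, and its absolute integral in either argument is bounded. The linear part in the Hoeffding decomposition of $T_n$ thus has variance $O(1/n)$. The terms of $\Psi$ that contain $\Pi$ have second moment $O(\ell^{-d})=o(k)$. By $\psi_a\perp\psi_b$ and (5.1),

$$\mathrm E\Psi(X_1,X_2)\Psi(X_2,X_1)=o(k),\qquad \mathrm E\Psi^2=\|K\|_2^2\sum_CD(z_C)+o(k)=k(\mathsf s^2+o(1)).$$

Since $k/n^2=\varepsilon_n^2$, this gives the variance.

By de Jong's theorem [2], a standardized degenerate U-statistic of order two in i.i.d. variables is asymptotically normal if its fourth moment tends to $3$. Expand the fourth moment of the degenerate sum over pairs. The nonzero terms correspond to multigraphs with four edges and no vertex of degree one. Two disjoint double edges give $3+o(1)$ times the square of the variance, and this square is of the order $n^4k^2$. The connected graphs on $m\le4$ vertices give $O(n^mk^{5-m})$, as one sees by integrating along a spanning tree. This is $o(n^4k^2)$, because $1\ll k\ll n^2$. □

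### 5.6. The upper bounds

By Lemma 5.1(a), for every $\lambda_0$,

$$\mathsf b^{1-r}\mathsf s^r\le(1+\eta)\,r^r(1-r)^{1-r}\Gamma .$$

The ratio $\mathsf b/\mathsf s$ can be given any value by choosing $\lambda_0$, with $J$ replaced by its consistent plug-in estimator. The choice $\mathsf b^2/\mathsf s^2=(1-r)/r$ gives $\mathsf b^2+\mathsf s^2\le(1+\eta)^2r^r(1-r)^{1-r}\Gamma^2$. This completes (iii).

Next fix $t'<t$. The choice $\mathsf b/(t'\mathsf s)=(1-r)/r$ gives $\mathsf b+t'\mathsf s\le(1+\eta)\Gamma(t')^r$, which is at most $\Gamma t^r$ for small $\eta$. Both probabilities in (ii) are then at most $\Phi(-t')+o(1)$.

For (i), put $T_n'=(T_n-\chi(p_0))/(\mathsf s\varepsilon_n)$. Uniformly over the mixtures, $T_n'$ is asymptotically stochastically smaller than $N(-t',1)$ under $P_n$ and larger than $N(t',1)$ under $Q_n$. For a positive function $f$, the Cauchy–Schwarz inequality gives

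$$\rho(P_n,Q_n)^2\le P_nf(T_n')\;Q_n\big(1/f(T_n')\big).$$

Take for $f$ the function $e^{t'x}$ truncated to $[1/M,M]$, and let first $n$ and then $M$ tend to infinity. This shows that $\limsup_n\sup\rho(P_n,Q_n)\le e^{-(t')^2/2}$. Letting $t'\uparrow t$ completes the proof of Theorem 2.1. □

*Proof of Proposition 2.2.* Use the priors of Section 5.2, with $\tau_a,\tau_b$ the coordinate vectors and with $D^*$ in place of $D$ in the definitions of $\lambda$ and $J$. These priors lie in $\mathcal P_n$ whether or not (2.1) holds, and (5.5) holds with $\Gamma^*$.

The variance of $T_n$ is at least that of its degenerate part. The latter is $2/(n(n-1))$ times the square distance in $L_2(P^2)$ from the symmetrized kernel to the additive functions. This distance changes by a factor $1+o(1)$ when $p$ is replaced by $p_0$, under which the kernel is degenerate. So the variance is at least $1+o(1)$ times

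$$\mathsf s_n^2\varepsilon_n^2:=n^{-2}\iint K_n^2\,\tilde D\;g_0\otimes g_0,$$

where $\tilde D\ge0$ is a fixed continuous function that equals $D^*$ on the diagonal.

The prior mean of $\mathbb P_nf_n$ is the same for $\vartheta=\pm1$, while that of the quadratic part is $\pm\iint K_nR_n\,g_0\otimes g_0$. By the Cauchy–Schwarz inequality and (5.1), the last integral is at most $(t'+o(1))\mathsf s_n\varepsilon_n$ in absolute value. The normalized maximal risk is therefore asymptotically at least

$$\inf_{\mathsf s\ge0}\big((\Delta'-t'\mathsf s)_+^2+\mathsf s^2\big)=\frac{(\Delta')^2}{1+(t')^2}.$$

Take $(t')^2=r/(1-r)$ and let $\eta\downarrow0$. □

**Remark 5.1.** *The condition $\kappa<s$ is used only to accommodate $\tilde c_\vartheta$. The upper bounds remain valid for $\kappa\ge s$, but we have not proved matching lower bounds there.*

## 6. Appendix: Kernels and least favorable bumps

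We prove Lemma 5.1. The difficulty is to pass between the torus and the cube without losing a constant factor in either seminorm. A single high-pass filter does not guarantee this, but an average of filters over many scales does.

**Lemma 6.1.** *Let $\eta>0$, and let $f:\mathcal Z\to[0,1]$ be smooth and vanish near the boundary. There is a self-adjoint contraction $\mathcal T$ on $L_2(\mathcal Z)$ that annihilates polynomials, preserves smoothness, and differs from multiplication by $f$ by an operator with a bounded kernel. For $\sigma\in\{\alpha,\beta\}$ it maps every $u$ with $[u]_\sigma\le1$ to a $\sigma$-bump of size $1+\eta$.*

*Proof.* Let $\varphi_0$ be an even, smooth, compactly supported probability density with nonnegative Fourier transform. Define $\varphi$ by $1-\hat\varphi=(1-\hat\varphi_0)^{q+1}$, and let $\varphi_i=2^{id}\varphi(2^i\cdot)$ for $i\ge1$. Extend functions by zero outside $\mathcal Z$, and for large $m$ put

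$$\mathcal Su=\frac1m\sum_{m<i\le2m}(u-\varphi_i*u),\qquad \mathcal Tu=\mathcal S(f\,\mathcal Su).$$

The multiplier of $\mathcal S$ takes values in $[0,1]$, and $\mathcal S$ annihilates polynomials and acts over distances $O(2^{-m})$. This gives all the assertions except the last.

Let $\sigma'=\sigma-\underline\sigma\in(0,1)$, and work on an interior cube that contains the support of $f$. By Taylor's theorem, the derivatives of $u-\varphi_i*u$ of order at most $\underline\sigma$ are $O(2^{-i\sigma'})$. For a derivative $u'$ of order $\underline\sigma$, the gradient of $\varphi_i*u'$ is $O(2^{i(1-\sigma')})$. The increment of $u'-\varphi_i*u'$ over a distance $\delta$ is therefore at most

$$\delta^{\sigma'}\Big(1+M\min\big((2^i\delta)^{1-\sigma'},(2^i\delta)^{-\sigma'}\big)\Big).$$

The sum of these minima over $i$ is bounded uniformly in $\delta$. Hence $[\mathcal Su]_\sigma\le1+O(1/m)$, while the derivatives of $\mathcal Su$ of order at most $\underline\sigma$ tend to zero uniformly as $m\to\infty$.

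By Leibniz' rule, $[f\mathcal Su]_\sigma\le1+o(1)$ on $\mathbb R^d$. Applying the same estimates to $f\mathcal Su$ shows that $[\mathcal Tu]_\sigma\le1+o(1)$ and that the derivatives of $\mathcal Tu$ of order $\underline\sigma$ are $o(1)$. The support of $\mathcal Tu$ stays at a fixed distance from the boundary, so it is a bump of size $1+\eta$ for large $m$. □

*Proof of Lemma 5.1.* The periodic kernel defined by $I-K*=(I-\varphi_i*)^2$, with $2^{id}$ a small multiple of $N$, shows that $e_N=O(N^{-s/d})$. Conversely, if $\|K\|_2^2\le N$, then Parseval's identity gives a frequency $m\neq0$ with $|m|=O(N^{1/d})$ and $|\hat K(m)|\le1/2$. Testing with multiples of $\cos(2\pi m\cdot x)$ shows that $\mathcal E(K)$ is at least a multiple of $N^{-s/d}$. Hence $\underline\Lambda=\liminf N^{s/d}e_N$ lies in $(0,\infty)$.

Take $f=1$ on $[\eta,1-\eta]^d$ and let $\mathcal T$ be as in Lemma 6.1. It suffices to obtain the assertions with errors that vanish as $\eta\downarrow0$.

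(a) Choose a bounded periodic kernel $K_0$ with $\|K_0\|_2^2\le N$ and $\mathcal E(K_0)\le(1+\eta)e_N$. This is possible because $\mathcal E$ is continuous on $L_2$. Let $\Pi_N$ project on the piecewise polynomials over $\lceil N^{1/d}\rceil^d$ congruent cubes, put $\bar f=1-f^2$, and define

$$I-K=\mathcal T(I-K_0)\mathcal T+(I-\Pi_N)\bar f(I-\Pi_N).$$

Then $K$ and its adjoint fix the polynomials, and

$$K=(f^2-\mathcal T^2)+\mathcal TK_0\mathcal T+\Pi_N\bar f+\bar f\Pi_N-\Pi_N\bar f\Pi_N$$

has a bounded kernel. The first term does not depend on $N$. The function $\bar f$ is supported on a set of measure $O(\eta)$. The periodic extension of $\mathcal Tu$ has integral zero and seminorm at most $(1+\eta)[u]_\sigma$. Therefore, for large $N$,

$$\|K\|_2\le(1+O(\sqrt\eta))\sqrt N,\qquad \mathcal E_K\le(1+\eta)^3e_N+O(\eta)N^{-s/d}.$$

Choosing $N$ along a suitable subsequence proves (a), with $\underline\Lambda$ in place of $\Lambda$.

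Now tile the torus with $m^d$ rescaled copies of this $K$, and average the resulting operator over all translations. The result is a convolution kernel with square norm at most $m^d\|K\|_2^2$ and error at most $m^{-s}\mathcal E_K$. Since $e_N$ is monotone, it follows that $\limsup N^{s/d}e_N\le\mathcal E_K\|K\|_2^{2s/d}$. The right side is arbitrarily close to $\underline\Lambda$, so the limit $\Lambda$ exists.

(b) Let $\Theta$ be the convex hull of the functions $y\mapsto\int u(x)v(x-y)\,dx$, for smooth $u,v$ as in the definition of $\mathcal E$. By mollification, the restriction to smooth functions does not change $\mathcal E$. The set $\Theta$ is invariant under negation and reflection. Since a ball in $L_2$ is weakly compact, the minimax theorem gives

$$e_N=\inf_{\|K\|_2^2\le N}\ \sup_{R_0\in\Theta}\big(R_0(0)-\langle K,R_0\rangle\big)=\sup_{R_0\in\Theta}\big(R_0(0)-\sqrt N\|R_0\|_2\big).$$

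Symmetrizing does not increase the norm, so there is an even $R_0\in\Theta$ with

$$R_0(0)\ge(1-\eta)e_N+\sqrt N\|R_0\|_2\ge r^{-r}\Big(\frac{(1-\eta)N^{s/d}e_N}{1-r}\Big)^{1-r}\|R_0\|_2^r.\tag{6.1}$$

The second step is the weighted inequality between the arithmetic and geometric means, together with $(1-r)s/d=r/2$.

Draw $(u,v)$ from the finite convex combination that defines $R_0$. Apply a common uniform translation and a common random sign, so that the pair is centered and $\mathrm Eu(x)v(y)=R_0(x-y)$. Put $(U,V)=(\mathcal Tu,\mathcal Tv)/(1+2\eta)$. These are bumps of the required kind.

The kernel $R=(1+2\eta)^{-2}\mathcal TR_0\mathcal T$ is symmetric, with $\|R\|_2\le\|R_0\|_2$. Furthermore,

$$(1+2\eta)^2\int R(x,x)\,dx=\mathrm E\langle u,\mathcal T^2v\rangle\ge R_0(0)\int f^2-\|\mathcal T^2-f^2\|_2\|R_0\|_2 .$$

By (6.1) we have $\|R_0\|_2\le R_0(0)/\sqrt N$. For large $N$ the right side is therefore at least $(1-O(\eta))R_0(0)$, which is positive. Combining this with (6.1) proves (b). □

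## References

[1] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

[2] de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

[3] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[4] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

[5] Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

[6] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**, 667–679.

[7] Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10**, 269–278.

[8] Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

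[9] Liu, L., Mukherjee, R., Robins, J. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. *J. Mach. Learn. Res.* **22**. arXiv:1608.01364.

[10] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *Inst. Math. Stat. Collect.* **2**, 335–421.

[11] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2009). Quadratic semiparametric von Mises calculus. *Metrika* **69**, 227–247.

[12] Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* **126**, 3733–3759.

[13] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.

[14] van der Vaart, A. (2014). Higher order tangent spaces and influence functions. *Statist. Sci.* **29**, 679–686.

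[15] Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* **28**, 139–149.
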